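# Strategy-Proof Admission Control with No Money and No Idle Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an access point that cannot charge its users and wants to admit many of them. Each user privately needs between none and all of the capacity, and truthfulness must hold for every monotone utility function. The mechanisms of Kang, Jaramillo and Ying can leave almost the whole channel idle. We determine what it costs to use it. No deterministic anonymous mechanism for two or more users can guarantee to allocate more than half of the capacity. Without anonymity, and with at least three users, the best worst-case ratio of a deterministic mechanism to the optimum is exactly 1/2 when the required load is at most one half, and exactly 1/3 for every higher requirement. This loss disappears when the optimum $m$ is large. We give mechanisms that allocate exactly the whole capacity in every outcome and admit $(1-1/e)m-o(m)$ users. One is anonymous and meets this bound in expectation, and another is deterministic but nonconstructive. The constant $1-1/e$ is known to be optimal even when idling is allowed.

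## I. Introduction

A public access point (AP) has to divide its channel among users whose minimum rates it does not know, and it has no payments with which to discourage lies. Kang, Jaramillo and Ying [1] formulated this as an auction. They admit at least $\lfloor m/2\rfloor$ users when $m$ would fit, with truthfulness at distinct bids, and they give a variant that is truthful at all bids. Both mechanisms can waste nearly everything. If two users need 0.01 and 0.02 of the capacity, the first receives 0.02, the second is rejected, and 98% of the channel is idle. The rest cannot simply go to the winner, since the second user would then underbid. We ask how far the guarantees of [1] can be improved when the AP must be *work-conserving*, that is, must allocate all of its capacity.

Reading rates as payments turns the model into budget-feasible procurement with unit values. There, Singer [2] showed that the best deterministic ratio over all instances is 1/2. Anari, Goel and Nikzad [3] showed that the best ratio in large markets is $1-1/e$, using randomization for indivisible sellers, and Rubinstein and Zhao [4] refined this beyond the worst case. These works treat the budget as an upper bound, because unspent money is not lost. Unused airtime is lost. The classical way to dispose of a surplus is to hand it to an agent who takes no part in the decision [5]. Here that fails, because the agent may need more than the surplus. The closest work on efficiency that we know is Manjunath's [6], on rationing with acceptance thresholds and satiation. It shows conflicts between efficiency, strategy-proofness and fairness, and does not bound the number of users served.

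We obtain three results, all for requirements that range over the whole capacity.

i. An anonymous, weakly deterministic mechanism for at least two users cannot guarantee a load above 1/2, even if a null set of bids is ignored (Theorem 1).

ii. For at least three users, we find the whole trade-off between guaranteed load and worst-case ratio for deterministic mechanisms. The ratio is 1/2 up to load 1/2, and 1/3 from there to full load (Theorems 2 and 3).

iii. When $m$ is large, work conservation costs nothing to first order. An anonymous mechanism admits $(1-1/e)m-O(\log m)$ users in expectation, and a deterministic one admits $(1-1/e)m-O(\sqrt{m\log m})$ (Theorem 4). The new tool is a reserve of $O(\log m)$ users who can absorb the leftover capacity exactly.

Section II fixes the model. Section III proves the limits and the trade-off, Section IV constructs the mechanisms for large $m$, and Section V lists what remains open. All proofs are in the Appendix.

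## II. Model

The AP has capacity 1. User $i\in\{1,\dots,n\}$ has a private requirement $q_i\in[0,1]$ and submits a bid $t_i\in[0,1]$. An *outcome* is a set $\phi$ of admitted users with rates $x_i\ge0$ for $i\in\phi$. A *mechanism* maps each bid vector $\mathbf t$ to a finitely supported lottery over outcomes. In [1] the set $\phi$ also determines the rates. We drop this restriction, and only our anonymous mechanism uses the extra freedom.

A rejected user has utility 0, and an admitted user has utility $u_i(x_i)$. The function $u_i$ is *admissible* for $q_i$ if it is non-negative, non-decreasing and zero below $q_i$.

**Definition 1 (Feasibility).** A mechanism is *feasible* if it has the following properties.

i. Capacity constraint (CC): $\sum_{i\in\phi}x_i\le1$ in every outcome.

ii. Individual rationality (IR): $x_i\ge t_i$ for all $i\in\phi$ in every outcome.

iii. Incentive compatibility (IC): at every true vector $\mathbf q$, and for every admissible utility, no user can raise its expected utility by changing its bid.

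*Weak-IC* asks for the last property only at vectors $\mathbf q$ outside a set of Lebesgue measure zero.

**Definition 2 (Determinism and anonymity).** A mechanism is *deterministic* if each lottery has a single outcome. It is *weakly deterministic* if a user whose bid is unique is admitted with probability 0 or 1. It is *anonymous* if relabeling the users relabels the lottery in the same way.

**Definition 3 (Load).** The *load* of an outcome is $\sum_{i\in\phi}x_i$. A mechanism has *load at least* $\lambda$ if all its outcomes do. It is *work-conserving* if it has load 1.

Suppose that requirements are positive, and that each utility is positive and strictly increasing from the requirement upward. Then an individually rational outcome is Pareto efficient exactly when its load is 1.

**Definition 4 (Admittance and ratio).** Let $m=m(\mathbf t)$ be the largest number of bids whose sum is at most 1. The *admittance* $|\mathcal A(\mathbf t)|$ is the expected number of users that $\mathcal A$ admits. The *ratio* of $\mathcal A$ is $\inf_{\mathbf t}|\mathcal A(\mathbf t)|/m(\mathbf t)$.

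Constants in $O(\cdot)$ are absolute. In particular they do not depend on $n$.

## III. Analysis of the Problem

### A. Two Facts about Truthfulness

The first fact is a lottery version of the highest winning bid theorem of [1].

**Lemma 1.** *Let $\mathbf t$ and $\mathbf t'$ differ only in the bid of user $i$, and let IC hold at both. For every $y\ge\max(t_i,t_i')$, the probability that $i$ is admitted with rate at least $y$ is the same at $\mathbf t$ and $\mathbf t'$.*

Appendix A has the proof.

Our constructions begin with a descending clock auction [7], which we use in the following form.

**Definition 5 (Offer procedure).** Every user initially *holds* the offer 1. The AP repeatedly makes some user an offer no higher than the one it holds. The user accepts and holds the new offer if its bid is at most that offer, and otherwise leaves for good. The AP's choices depend only on the answers so far.

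At the end the AP may pick a set $S$ of remaining users and apply an *inner rule* to their bids. This rule must satisfy IR and IC for bids up to the held offers, and must never give a user more than it holds. Every other remaining user is rejected or is admitted at exactly its held offer, depending only on the answers and the inner outcome.

**Lemma 2.** *Every offer procedure satisfies IR and IC.*

The proof, in Appendix B, looks at the first answer that a lie changes.

### B. Impossibility for Anonymous Mechanisms

**Theorem 1 (Impossibility).** *Let $n\ge2$ and $1/2<\lambda\le1$. No anonymous, weakly deterministic mechanism with CC, IR and weak-IC has load at least $\lambda$ at almost all bid vectors.*

Appendix C applies Ramsey's theorem to bids just above 1/2. Unlike the impossibility theorem of [1], this one does not rest on ties. A work-conserving AP must therefore use either priorities or lotteries.

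### C. The Trade-off for Deterministic Mechanisms

Priorities allow full load, but the ratio falls as soon as the load exceeds one half.

**Theorem 2 (One-third barrier).** *Let $n\ge3$ and $1/2<\lambda\le1$. Suppose a weakly deterministic mechanism satisfies CC, IR and weak-IC, and has load at least $\lambda$ at almost all bid vectors. Then the set of bid vectors at which $m\ge3$ and only one user is admitted is not null.*

The proof is in Appendix D. If the conclusion failed, then in every pair of users one would take precedence over the other. The capacity leaves room for only $n-1$ such precedences.

Two offer procedures match the bounds. The first, $\mathcal H$, is a clock version of the rules in [2], [8]. While the held offers sum to more than 1, it takes the lowest-indexed user with the highest offer, say $1/k$, and offers it $1/(k+1)$. It then admits all remaining users.

The second, $\mathcal R$, always keeps a committee that can fill the channel. The idea of setting one group aside while recruiting the next comes from [9].

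- *Step i.* Set $k=1$ and let user 1 be the committee.
- *Step ii.* Offer $1/(k+1)$ to the remaining users outside the committee, in index order. As soon as $k+1$ accept, they replace the committee. Its former members become ordinary remaining users. Increase $k$ by one and repeat this step.
- *Step iii.* If fewer than $k+1$ accept, give each committee member rate $1/k$ and reject everyone else.

**Example 1.** Take the bids $(0.5,0.4,0.3,0.4)$ used in [1]. Users 2 and 3 accept 1/2 and become the committee. Users 1 and 4 refuse 1/3. So $\mathcal R$ admits users 2 and 3 at rate 1/2, which is optimal and fills the channel.

**Theorem 3 (Exact trade-off).** *Let $n\ge3$. Among deterministic feasible mechanisms with load at least $\lambda$, the best ratio is*

$$\frac12\quad\text{for }0\le\lambda\le\frac12,\qquad\qquad \frac13\quad\text{for }\frac12<\lambda\le1 .$$

*These values are attained by $\mathcal H$ and $\mathcal R$, respectively.*

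Appendix E has the proof. The value 1/2 without a load requirement is Singer's [2]. The barrier of Theorem 2 is a small-market effect, as the next section shows.

## IV. Our Proposed Mechanisms

### A. The Reserve

A user who accepted an offer can later be given exactly that rate. Giving it more rewards lying, and giving it less may violate IR. We therefore hold a few users at rates whose subset sums cover every possible leftover. The right scale is unknown, so this reserve is renewed as the offers fall.

For $d\ge0$ let $\eta_d=2^{-2d-1}$. For $d\ge1$, the *kit* $\mathcal K_d$ is the list of rates

$$2^{-d}+2^j\eta_d\quad(0\le j\le d),\qquad\text{together with }d+1\text{ copies of }2^{-d}.$$

User 1 is *reserved* at the offer 1, and all other users are *active*. Phases $d=0,1,2,\dots$ run as follows.

- *Step i.* If $d\ge2$, offer $2^{-d}$ to the users reserved for $\mathcal K_{d-1}$. Those who accept become active.
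- *Step ii.* The *wish list* is $\mathcal K_{d+1}$ plus one more copy of $2^{-d-1}$. Visit, in decreasing order, every rate $w$ that is on the wish list or is a multiple of $\eta_d$ in $[2^{-d-1},2^{-d})$. If $w$ is a multiple of $\eta_d$, offer it to each active user in index order. Then, for each copy of $w$ on the wish list, offer $w$ to active users in index order until one accepts, and reserve that user.
- *Step iii.* Halt at the first moment of Step ii, including its start, at which at most $2^{d+4}$ users are active.

From now on $d$ is the phase of the halt. Let $S$ and $Q$ be the active and the reserved users, let $o_i$ be the offer held by user $i$, and put

$$N=|S|,\qquad \eta=\eta_d,\qquad B=1-(d+1)2^{-d}.$$

**Lemma 3 (Reserve).** *The procedure halts, and $m=O(2^d)$. If $d\ge1$, the following hold.*

*(a) $2^{d+3}\le N\le2^{d+4}$, $\ |Q|\le5d+8$, and $m\ge2^d$.*

*(b) There is a $p\ge2^{-d-1}$ such that every user who left bids more than $p$, and every active user holds a multiple of $\eta$ between $p$ and $\min(p+\eta,2^{-d})$.*

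*(c) Every multiple of $\eta$ in $[1-B,1]$ is the sum of the offers held by some subset of $Q$.*

Appendix F has the proof. Part (c) allows the final step.

- *Step iv.* If $d<10$, give user 1 the whole capacity. Otherwise serve users of $S$ at rates that are multiples of $\eta$ and sum to at most $B$. Then admit a subset of $Q$ whose offers sum to exactly the leftover, chosen by a fixed rule.

Any inner rule that meets these conditions and Definition 5 yields a feasible, work-conserving mechanism.

### B. Serving the Active Users

The simplest choice continues the clock. The mechanism $\mathcal W_{\rm clock}$ lowers a highest active offer by $\eta$, breaking ties by index, until the active offers sum to at most $B$. It then admits the remaining active users.

To do better we use the lottery of Anari, Goel and Nikzad [3], with their device of computing a user's scale as if it had bid zero. For $U$ uniform on $[0,1]$, let

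$$Z_r=r(e-e^{U}),\qquad \Pi(r,s)=\mathbb E\big[Z_r\,\mathbf 1\{Z_r\ge s\}\big].$$

Fix a margin $\Delta\ge1$ such that $B'=B-\Delta2^{-d}\ge1/2$. Let $s_i$ be $t_i$ rounded up to a multiple of $\eta$. For $i\in S$, define $r_i>0$ by

$$r_i+\sum_{j\in S\setminus\{i\}}\Pi(r_i,s_j)=B'. \tag{1}$$

Let $z_i$ be the smaller of $o_i$ and $Z_{r_i}$ rounded down to a multiple of $\eta$. User $i$ is admitted at rate $z_i$ if $t_i\le z_i$. The distribution of $z_i$ does not depend on $t_i$.

**Lemma 4.** *Let $d\ge10$. These offers give expected total rate at most $B'$, and they admit at least $(1-1/e)m-O(d+\Delta)$ users in expectation.*

The proof is in Appendix G. It remains to keep the total below $B$ in every outcome, which we do in two ways.

The mechanism $\mathcal W_{\rm anon}$ first relabels the users uniformly at random. It takes $\Delta=1$ and couples the draws so that their fluctuations cancel, by the opposite ordering used for balancing row sums [10].

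The mechanism $\mathcal W_{\rm det}$ takes $\Delta=4\sqrt{d\,2^d}$ and fixes each user's draw as a function of the other users' rounded bids. Suitable functions exist by the local lemma argument of Ben-Zwi, Newman and Wolfovitz [11]. We do not claim an efficient way to compute them.

### C. Performance Analysis

**Theorem 4 (Full load).** *For every $n$, the three mechanisms are feasible and work-conserving. At every bid vector:*

*(a) the anonymous mechanism $\mathcal W_{\rm anon}$ has admittance at least $(1-1/e)m-O(\log m)$;*

*(b) the deterministic mechanism $\mathcal W_{\rm det}$ admits at least $(1-1/e)m-O(\sqrt{m\log m})$ users;*

*(c) the deterministic clock $\mathcal W_{\rm clock}$ admits at least $m/2-O(\log m)$ users.*

Appendix H has the proof. The constant in (a) and (b) is optimal by the following known bound.

**Lemma 5 ([3]).** *As $n\to\infty$, every feasible mechanism has a bid vector with $m=n$ and admittance at most $(1-1/e+o(1))n$.*

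Appendix I repeats the short argument in the present model. Table I compares our mechanisms with the two of [1].

**Table I. Worst-case guarantees**

| Mechanism | Deterministic | Anonymous | IC | Load | Admittance |
|---|---|---|---|---|---|
| $\bar{\mathcal A}$ [1] | weakly | yes | weakly | 0 | $\lfloor m/2\rfloor$ |
| $\bar{\mathcal A}^*$ [1] | yes | yes | yes | 0 | 0 |
| $\mathcal H$ | yes | no | yes | 1/2 | $\lceil m/2\rceil$ |
| $\mathcal R$ | yes | no | yes | 1 | $\lceil m/3\rceil$ |
| $\mathcal W_{\rm clock}$ | yes | no | yes | 1 | $m/2-O(\log m)$ |
| $\mathcal W_{\rm det}$ | yes | no | yes | 1 | $(1-1/e)m-O(\sqrt{m\log m})$ |
| $\mathcal W_{\rm anon}$ | no | yes | yes | 1 | $(1-1/e)m-O(\log m)$ |

## V. Conclusion

A truthful AP can use its whole channel if it gives up either anonymity or determinism. With both, it cannot promise more than half. For deterministic mechanisms with at least three users, any load guarantee above one half lowers the best worst-case ratio from 1/2 to 1/3. As the optimum grows, the best ratio is $1-1/e$ with or without work conservation.

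We do not know the best ratio over all instances for randomized work-conserving mechanisms, or whether the logarithmic loss can be made constant. Theorem 2 also leaves open whether a deterministic work-conserving mechanism can admit $\lfloor m/2\rfloor$ users for every $m$. The constants in Theorem 4 are large, and we have not tried to reduce them.

## VI. Appendix

### A. Proof of Lemma 1

The utility $\mathbf 1\{x\ge y\}$ is admissible for both $t_i$ and $t_i'$. Its expectation is the probability in question. IC at $\mathbf t$ and IC at $\mathbf t'$ give the two opposite inequalities. ∎

### B. Proof of Lemma 2

IR is immediate. For IC, compare the truthful run with a run in which user $i$ lies.

Suppose the lie changes one of $i$'s answers, and take the first such offer $w$. If the liar refuses $w$, it leaves with utility 0. If it accepts, then $w<q_i$. Its final rate is at most $w$, so its utility is again 0. Truthful utility is non-negative.

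Suppose the lie changes no answer. Then both runs end with the same held offers and the same set $S$. If $i\notin S$, its bid has no further effect. If $i\in S$, both bids are at most its held offer, and IC of the inner rule applies. ∎

### C. Proof of Theorem 1

By Ramsey's theorem [12], there is an $M$ such that every two-coloring of the $(n-1)$-subsets of an $M$-set has an $n$-subset whose $(n-1)$-subsets all have one color.

Suppose the mechanism exists. Draw a set $X$ of $M$ independent uniform points from $(1/2,\lambda)$. Almost surely, IC and the load guarantee hold at every vector of $n$ distinct points of $X$. Fix such an $X$.

Call an $(n-1)$-subset $R\subset X$ *good* if a user bidding a point of $X\setminus R$ against the bids $R$ surely receives a rate of at least $\lambda$. By anonymity and Lemma 1, this depends only on $R$.

Take any $n$-subset $Y\subset X$ as the bids. They all exceed 1/2, so each outcome admits exactly one user, whose rate is at least $\lambda$. By weak determinism it is the same user in every outcome. Hence exactly one of the $n\ge2$ subsets of $Y$ of size $n-1$ is good. This contradicts the choice of $M$. ∎

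### D. Proof of Theorem 2

Call a bid vector *bad* if $m\ge3$ and only one user is admitted. Suppose the bad vectors form a null set. Put $\delta=(\lambda-\frac12)/4$. For each user, draw four bids independently and uniformly:

$$\varepsilon_i\in(0,\delta),\quad \ell_i\in(\tfrac12-3\delta,\tfrac12-2\delta),\quad c_i\in(\tfrac12,\tfrac12+\delta),\quad h_i\in(\tfrac12+3\delta,\lambda).$$

Then $\varepsilon_i<\ell_i<c_i<h_i<\lambda$, and for all $i,j,k$,

$$\varepsilon_i+\ell_j+c_k<1,\qquad \ell_i+h_j>1. \tag{2}$$

Almost surely, none of the $4^n$ resulting vectors is bad, contains a tie, or is an exception to IC or to the load guarantee. Fix such a draw. At each of these vectors the admitted set is nonempty and not random. Lemma 1 gives two facts about a user who moves among its four bids.

- (F1) An admitted user who lowers its bid surely receives a rate at least as large as its old bid.
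- (F2) A user who is admitted alone has rate at least $\lambda$, so it is admitted at each of its four bids.

Let $\mathbf h=(h_1,\dots,h_n)$. For $a\ne b$, write $a\to b$ if $a$ is admitted when $b$ bids $c_b$ and everyone else bids as in $\mathbf h$.

*Every pair has an arrow.* Suppose that $b\not\to a$. Consider the vector in which $a$ bids $c_a$, $b$ bids $\ell_b$, and the others bid as in $\mathbf h$.

If some $j\notin\{a,b\}$ is admitted, lower its bid to $\varepsilon_j$. By (F1) it receives at least $h_j$. By (2) nobody else fits beside it, although the bids of $j$, $a$ and $b$ sum to less than 1. That vector would be bad, so no such $j$ is admitted.

If $b$ is admitted alone, then by (F2) it is also admitted when it bids $h_b$, which means $b\to a$. So $a$ must be admitted. By (F1), $a$ surely receives more than 1/2 when the two users bid $\ell_a$ and $\ell_b$.

If also $a\not\to b$, then by symmetry $b$ surely receives more than 1/2 at that same vector. This violates CC.

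*There are at most $n-1$ arrows.* When $b$ bids $c_b$ and the others bid as in $\mathbf h$, all bids exceed 1/2, so only one user is admitted. Hence at most one arrow points to $b$. Let $w$ be the user admitted at $\mathbf h$. By (F1), $w$ is still admitted when it bids $c_w$, so no arrow points to $w$.

Together these give $\binom n2\le n-1$, which is false for $n\ge3$. ∎

### E. Proof of Theorem 3

*Upper bounds.* For $\lambda>1/2$, Theorem 2 gives ratio at most 1/3. For any $\lambda$, use Singer's argument. If nobody is admitted when all bids equal 1, the ratio is 0. Otherwise some user receives rate 1. By Lemma 1 it keeps that rate when it bids 0. It is then admitted alone while $m=2$.

*The mechanism $\mathcal H$.* It is feasible by Lemma 2 and its stopping rule. Let $1/(k+1)$ be its last offer. Just before that offer, the held offers were at most $1/k$ and summed to more than 1. So at least $k+1$ users remained, and the number $a$ finally admitted is at least $k$. Each receives at least $1/(k+1)$, so the load is at least $k/(k+1)\ge1/2$.

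Every user who left bids more than $1/(k+1)$, and at most $k$ such users fit together. Thus $m\le a+k\le2a$.

*The mechanism $\mathcal R$.* Its offers never increase, so Lemma 2 applies, and its load is exactly 1. Let $k$ be the final committee size. At most $k$ other users accepted $1/(k+1)$. All the rest refused an offer of at least $1/(k+1)$, and at most $k$ of them fit together. Thus $m\le3k$. ∎

### F. Proof of Lemma 3

Each phase is finite. A search for a user to reserve either succeeds or reduces the number of active users until Step iii applies. The procedure halts at the latest when $2^{d+4}\ge n$.

In phase $d$ the reserve consists of one user at each rate $1,\frac12,\dots,2^{-d}$, the holders of $\mathcal K_d$ if $d\ge1$, and part of the current wish list. Hence

$$|Q|\le(d+1)+(2d+2)+(2d+5)=5d+8 .$$

Let $p$ be the lowest offer made, or 1 if there was none. Then $p\ge2^{-d-1}$, and all users who left bid more than $p$. So $m\le N+|Q|+2^{d+1}=O(2^d)$. Now let $d\ge1$.

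(a) More than $2^{d+3}$ users were active at the end of phase $d-1$, and Step i does not reduce this number. Afterwards it falls by at most one at a time, so $2^{d+3}\le N\le2^{d+4}$. Active users bid at most $2^{-d}$, so $m\ge2^d$.

(b) At the start of Step ii, all active users hold $2^{-d}$. A user who receives an offer that is not a multiple of $\eta$ either leaves or is reserved. Every multiple of $\eta$ in $(p,2^{-d})$ has been offered to all active users. So each of them holds a multiple of $\eta$ in $[p,p+\eta]$ that is at most $2^{-d}$.

(c) Since $2^{d+1}\eta=2^{-d}$, the required sum can be written as

$$(d+1)2^{-d}+a\,2^{-d}+b\,\eta,\qquad 0\le a\le2^d,\quad 0\le b<2^{d+1},$$

with integers $a$ and $b$. Obtain $a2^{-d}$ from the rates $1,\frac12,\dots,2^{-d}$ by binary expansion. For each $j=0,\dots,d$, take the kit rate $2^{-d}+2^j\eta$ if bit $j$ of $b$ is 1, and a copy of $2^{-d}$ from the kit otherwise. These $d+1$ rates sum to $(d+1)2^{-d}+b\eta$. ∎

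### G. Proof of Lemma 4

Write $\rho=1-1/e$ and $F(r,s)=\Pr(Z_r\ge s)$. Both $F$ and $\Pi$ are continuous and non-decreasing in $r$. Since $\mathbb E Z_r=r$,

$$r-s\le\Pi(r,s)\le r. \tag{3}$$

The left side of (1) increases continuously from 0 to infinity, so $r_i$ is well defined.

For $s\le(e-1)r$ we have $F=\ln(e-s/r)$, and integration gives $\Pi=erF-(e-1)r+s$. For larger $s$, both vanish. Therefore, as in [3],

$$F(r,s)=\frac{\Pi(r,s)}{er}+\Big(\rho-\frac{s}{er}\Big)^{+}. \tag{4}$$

Because $s_i\le o_i$ and both are multiples of $\eta$, user $i$ is admitted exactly when $Z_{r_i}\ge s_i$.

*Total rate.* Let $i$ have the largest $r_i$. By (1) and (3), the expected total rate is at most

$$\sum_{j\in S}\Pi(r_j,s_j)\le r_i+\sum_{j\in S\setminus\{i\}}\Pi(r_i,s_j)=B'.$$

*Number admitted.* Let $r=\min_i r_i$. Applying (1) and (3) to a user who attains this minimum gives

$$\sum_{j\in S}\Pi(r,s_j)\ge B'-r,\qquad B'\le Nr\le B'+\sum_{j\in S}s_j. \tag{5}$$

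We claim that

$$\sum_{j\in S}\Big(\rho-\frac{s_j}{er}\Big)^+\ \ge\ \rho\,(m-|Q|)-\frac{1+N\eta}{er}. \tag{6}$$

This is trivial if $m\le|Q|$. Otherwise let $O$ consist of $m-|Q|$ users outside $Q$ whose bids sum to at most 1.

Take any $m'=\min(|O|,N)$ members of $O$, and replace each one that has left by a different active user not yet chosen. By Lemma 3(b), the rounded bid of a replacement exceeds the bid it replaces by at most $\eta$. Rounding raises each other bid by less than $\eta$. So some $m'$ active users have rounded bids summing to at most $1+N\eta$.

If $|O|\le N$, summing over these users gives (6).

If $|O|>N$, these users are all of $S$. Since $N\eta\le8\cdot2^{-d}\le1-B'$, (5) gives $Nr\le2$. Hence $r\le2^{-d-2}$ and $(e-1)r<p$. Every user $j$ who left therefore has $\rho-t_j/(er)<0$. Adding these negative terms for the members of $O$ who left, the left side of (6) is at least

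$$\sum_{j\in O\cap S}\Big(\rho-\frac{s_j}{er}\Big)+\sum_{j\in O\setminus S}\Big(\rho-\frac{t_j}{er}\Big)\ \ge\ \rho|O|-\frac{1+N\eta}{er}.$$

This proves (6).

By (4), (5) and (6), the expected number admitted is at least

$$\sum_{j\in S}F(r,s_j)\ \ge\ \rho\,(m-|Q|)-\frac1e-\frac{1-B'+N\eta}{er}.$$

Here $1-B'+N\eta\le(d+9+\Delta)2^{-d}$ and $1/r\le N/B'\le2^{d+5}$. Also $|Q|=O(d)$, so the total loss is $O(d+\Delta)$. ∎

### H. Proof of Theorem 4

If $d<10$, the outcome has load 1 and admits one user. In that case $m=O(1)$ by Lemma 3, so the bounds hold.

Let $d\ge10$. Then $d\le\log_2m$, and both choices of $\Delta$ give $B'\ge1/2$. In each part we show that the rates given to $S$ sum to at most $B$ in every outcome. Lemma 3(c) then gives load exactly 1. In (a) and (b), each active user faces an offer whose distribution is independent of its own bid, so the inner rule satisfies IR and IC. Lemma 2 then gives feasibility.

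(a) The rate of each active user, counted as 0 on rejection, has finite support in $[0,2^{-d}]$. We couple these rates one at a time, keeping their marginal distributions.

Suppose the partial sum $Y$ ranges over an interval of length at most $2^{-d}$. Couple the next rate $X$ in the opposite order to $Y$. Between any two outcomes, $X$ and $Y$ then move in opposite directions, so $X+Y$ also ranges over an interval of length at most $2^{-d}$.

By induction, the total never exceeds its mean by more than $2^{-d}$. By Lemma 4 it is at most $B'+2^{-d}=B$, and the admittance is at least $(1-1/e)m-O(d)$. All of this holds for each labeling of the users. Averaging over labelings preserves it and gives anonymity.

(b) Fix the state at the halt. Each rounded bid $s_i$ has at most $2^{d+2}$ possible values. For every $i\in S$ and every vector $\mathbf s_{-i}$ of the other rounded bids, draw an independent uniform variable $U_{i,\mathbf s_{-i}}$ and use it to compute $z_i$.

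At a given vector $\mathbf s$, the $N$ users rely on independent variables. Let $E_{\mathbf s}$ be the event that the total rate exceeds its mean by more than $\Delta2^{-d}$, or that the number admitted falls below its mean by more than $\Delta$. Hoeffding's inequality gives

$$\Pr(E_{\mathbf s})\le2e^{-2\Delta^2/N}\le2e^{-2d}.$$

The event $E_{\mathbf s}$ shares variables only with events whose vectors differ from $\mathbf s$ in one coordinate. There are at most $D=2^{2d+6}$ of them.

The local lemma [13] states that finitely many events, each of probability at most $\pi$ and each sharing its independent variables with at most $D$ others, can all be avoided if $e\pi(D+1)\le1$. This condition holds with $\pi=2e^{-2d}$ for all $d\ge10$.

For each halting state, fix values of the variables that avoid every $E_{\mathbf s}$. Each $z_i$ is now a function of the other bids alone. By Lemma 4, the total rate is at most $B'+\Delta2^{-d}=B$. The number admitted is at least $(1-1/e)m-O(d+\Delta)$, and $\Delta=O(\sqrt{m\log m})$.

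(c) The whole mechanism is an offer procedure, and it stops with active total at most $B$. At the halt of Step iii, the active offers sum to at least $2^{d+3}2^{-d-1}>B$, so at least one more offer is made.

By Lemma 3(b), the further offers start at or below $p$, and they never increase. Let $p'$ be the last one, and let $k$ be the number of active users admitted. Every user who left bids more than $p'$.

Before the last offer, at most $k+1$ active users held at most $p'+\eta$ each, so $(k+1)(p'+\eta)>B$. Since $k\le2^{d+4}$,

$$(k+1)p'>1-(d+10)2^{-d}\ge\tfrac12 .$$

Hence $1/p'\le(k+1)\big(1+2(d+10)2^{-d}\big)=k+O(d)$. It follows that $m\le k+|Q|+1/p'\le2k+O(\log m)$. ∎

### I. Proof of Lemma 5

Draw $c_1,\dots,c_n$ independently from the distribution function $y\mapsto1/(e(1-y))$ on $[0,1-1/e]$, whose mean is $1-2/e$. Round each up to a multiple of $1/n$. The distribution function $G$ of the rounded values satisfies $G(y)\le1/e+yG(y)$ for all $y\ge0$.

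Let $\kappa=(1-2/e)n+n^{2/3}$ and $t_i=c_i/\kappa$. By Chebyshev's inequality, $m=n$ with probability $1-o(1)$.

Fix the other bids. By Lemma 1 and IR, user $i$ fares as if it were offered the random rate $Z$ that it receives when bidding 0, with no offer if it is then rejected, and accepted exactly when $t_i\le Z$. The inequality for $G$ at $y=\kappa Z$ shows that its admission probability is at most $1/e$ plus $\kappa$ times its expected rate.

Summing over users and using CC, the expected admittance is at most $n/e+\kappa=(1-1/e)n+n^{2/3}$. Conditioning on $m=n$ gives the claim. ∎
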